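# Secondary Rays for The Generalized Complementarity Problem on Nonpolyhedral Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao showed that a nonsolvable generalized complementarity problem on the nonnegative orthant, given by a convex point-to-set mapping, satisfies the conditions that describe a secondary ray. We determine how far this extends to other closed, convex, pointed and solid cones. The mappings considered have nonempty values and closed convex graphs, and are bounded on bounded sets.

The conclusion holds for all such mappings if and only if the cone is polyhedral. It holds for Lebesgue almost every affine mapping if and only if the faces of the cone satisfy McMullen's angle-sum identity. A stronger conclusion, that every asymptotic solution is the direction of a secondary ray, holds for almost every affine perturbation of each convex mapping if and only if the cone has countably many exposed faces. In $\mathbf R^3$ this countability is necessary even for the original conclusion. The three classes of cones are distinct.

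## 0. Notation

Throughout, $K\subset\mathbf R^n$ is a closed convex pointed cone with nonempty interior, and $K^*=\{y:\langle y,x\rangle\ge0,\ \forall x\in K\}$. We fix $d\in\operatorname{int}K^*$ and put $B=\{x\in K:\langle d,x\rangle=1\}$. Relative interiors are denoted by $\operatorname{ri}$. "Countable" includes finite, and "null" and "almost every" refer to Lebesgue measure.

An *exposed face* is a set $E=K\cap v^\perp$ with $v\in K^*$, so $\{0\}$ and $K$ are included. Let $E^\triangle=K^*\cap E^\perp$. The *cell* of $E$ is $E-E^\triangle$. The face and its cell are *full* if $\dim E+\dim E^\triangle=n$.

Let $P$ be the Euclidean projection onto $K$. By Moreau's theorem, $z=Pz-(Pz-z)$ is the only way to write $z=x-v$ with $x\in K$, $v\in K^*$ and $\langle x,v\rangle=0$. In particular the cells cover $\mathbf R^n$.

## 1. Introduction

Let $F:K\to\mathbf R^n$ be a point-to-set mapping. The problem $GCP(F,K)$ asks for $x\in K$ and $y\in F(x)\cap K^*$ with $\langle x,y\rangle=0$. We call $F$ *convex* if its values are nonempty, its graph $G(F)$ is closed and convex, and it is bounded on bounded sets. These are the hypotheses of Theorems 4.1, 4.4 and 4.6 of Yao [14]. Let $F_\infty$ be the mapping whose graph is the recession cone of $G(F)$.

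A *stationary triple* $(\bar x,\bar y,\bar\lambda)$ satisfies
$$\bar x\in K\setminus\{0\},\quad \bar y\in F(\bar x),\quad \bar\lambda>0,\quad u=\bar y+\bar\lambda d\in K^*,\quad\langle\bar x,u\rangle=0.\tag{1}$$
An *asymptotic solution* $(x^*,h,\lambda^*)$ satisfies
$$x^*\in B,\quad h\in F_\infty(x^*),\quad\lambda^*\ge0,\quad v=h+\lambda^*d\in K^*,\quad\langle x^*,v\rangle=0.\tag{2}$$
It *lies in the cell of* $E$ if $x^*\in E$ and $v\in E^\triangle$. The triple (1) *completes* it if
$$\langle x^*,u\rangle=\langle\bar x,v\rangle=0.\tag{3}$$
In that case $(\bar x,\bar y,\bar\lambda)+s(x^*,h,\lambda^*)$ is a stationary triple for all $s\ge0$. We call this half-line a *secondary ray*.

For $K=\mathbf R^n_+$, Yao [14, Theorem 4.6] derived (1)–(3) from nonsolvability, with $h$ written as $y^*-z^*$, where $y^*\in F(x^*)$ and $z^*\in F(0)$. Our formulation implies his. The two are equivalent when $F=q+F_\infty$ for a vector $q$, as is the case in every counterexample below. His Theorem 4.4 is the *Euclidean version*, in which $\bar\lambda\bar x$ and $\lambda^*x^*$ replace $\bar\lambda d$ and $\lambda^*d$. On a general cone he obtained only the asymptotic condition [14, Theorem 4.1]. We ask on which cones the missing conditions can be recovered.

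Secondary rays go back to Lemke [9]. Yao's theorem extends a result of Parida and Roy [12] for affine mappings, and Cao and Ferris [1] treated affine problems on polyhedra. On general cones one has exceptional families [7], which are sequences rather than rays. Gowda and Seidman [6] showed that Lemke's existence theorem can fail on a nonpolyhedral cone. Martínez-Legaz, Noll and Sosa [10] showed that the Frank–Wolfe theorem characterizes polyhedral cones. Our result for all data is close to these last two, and its positive half uses Yao's argument.

The counterexample for all data rests on a failure of closedness, so one might hope that it disappears for generic data. Our main results show exactly when it does. Generic strict complementarity and nondegeneracy are known for conic and convex programs [2, 13], and we borrow from that literature the use of Lipschitz parametrizations to discard null sets. We know of no earlier characterization of the cones on which secondary rays exist generically.

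Section 2 treats all data. Sections 3 and 4 contain the main results, for affine and for convex mappings respectively. Section 5 applies them to particular cones.

## 2. The Necessary Conditions for Every Nonsolvable GCP

The first lemma is essentially in [14].

**Lemma 2.1.** *Let $F$ be convex and let $GCP(F,K)$ have no solution. For each $t>0$ there is a stationary triple $(x_t,y_t,\lambda_t)$ with $x_t\in tB$. As $t\to\infty$, the triples $(x_t,y_t,\lambda_t)/t$ are bounded and their limit points are asymptotic solutions.*

**Proof.** By [14, Theorem 2.4], or Kakutani's theorem, there are $x_t$ and $y_t\in F(x_t)$ such that $x_t$ minimizes $\langle y_t,\cdot\rangle$ on $\{x\in K:\langle d,x\rangle\le t\}$. Put $\lambda_t=-\min_B\langle y_t,\cdot\rangle$. If $\lambda_t\le0$, then $(x_t,y_t)$ solves the problem. Hence $\lambda_t>0$, $x_t\in tB$, and (1) holds.

For $z\in F(0)$ and $t\ge1$, convexity gives $y_t/t+(1-1/t)z\in F(x_t/t)\subset F(B)$. So $y_t/t$ and $\lambda_t/t$ are bounded. Limit points of $(x_t,y_t)/t$ are recession directions of $G(F)$, and (2) follows. $\square$

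The next fact is known [3]. We include a proof.

**Lemma 2.2.** *A finite-dimensional closed convex cone $C$ is polyhedral if $C+\mathbf Rr$ is closed for every $r\in C$.*

**Proof.** Use induction on the dimension, and let $0\ne r\in C$. Since $C+\mathbf Rr+\mathbf Rr'=C+\mathbf R(r+r')$ for $r'\in C$, the image of $C$ modulo $\mathbf Rr$ satisfies the hypothesis. Hence $C+\mathbf Rr$ is polyhedral. If $C$ contains a line, take $r$ on that line and we are done.

Otherwise, each of the finitely many generators of $C+\mathbf Rr$ is a feasible direction of $C$ at $r$. So $C$ agrees with $C+\mathbf Rr$ near $r$. A compact base of $C$ is therefore locally polyhedral and has finitely many extreme points. $\square$

**Theorem 2.3.** *The following are equivalent.*

(i) *$K$ is polyhedral.*

(ii) *Every nonsolvable $GCP(F,K)$ with $F$ convex has a secondary ray.*

(iii) *Every such problem satisfies the Euclidean version of (1)–(3).*

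(iv) *$GCP(F,K)$ has a solution whenever $F$ is convex and*
$$\liminf_{x\in K,\ \|x\|\to\infty}\ \min_{y\in F(x)}\frac{\langle x,y\rangle}{\|x\|}\ge0.$$

*If $K$ is not polyhedral, one affine mapping with a matrix of rank one violates (ii), (iii) and (iv).*

**Proof.** Let $K$ be polyhedral. In Lemma 2.1, pass to a sequence $t\to\infty$ along which the scaled triples converge and $u_t=y_t+\lambda_td$ exposes a fixed face $E$. Then $x_t,x^*\in E$ and $u_t,v\in E^\triangle$, which gives (3). The same argument gives (iii) when it is applied to the points in the proof of [14, Theorem 4.1]. These satisfy $\|x_t\|=t$ and $y_t+\lambda_tx_t\in K^*\cap x_t^\perp$ with $\lambda_t>0$.

Along a secondary ray, $\langle x,y\rangle\le-\bar\lambda\langle d,x\rangle$. Thus (ii) implies (iv).

Now suppose $K$ is not polyhedral. By Lemma 2.2 there are $r\in K^*\setminus\{0\}$ and a vector $w$ in the closure of $K^*+\mathbf Rr$ but not in that set. Let
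$$F(x)=w+\langle d,x\rangle r.$$
No value of $F$ is in $K^*$, so there is no solution. For each $\varepsilon>0$, the point $w+\varepsilon d$ is interior to $K^*+\mathbf Rr$. Hence $F(x)+\varepsilon d\in K^*$ when $\langle d,x\rangle$ is large. So (iv) fails, and therefore (ii) fails.

In the Euclidean version, $\langle x^*,v\rangle=0$ forces $\lambda^*=0$, so $v$ is a positive multiple of $r$. By (3), $\bar x\in K\cap r^\perp$, and $\langle w,\cdot\rangle\ge0$ on this face. Then $\langle\bar x,u\rangle=\langle w,\bar x\rangle+\bar\lambda\|\bar x\|^2>0$, a contradiction. $\square$

**Remark.** Statement (iv) on the orthant is [14, Theorem 4.7] with a weaker growth condition and without homogeneity. Under homogeneity $F(0)=\{0\}$, so the origin is already a solution.

## 3. The Main Result for Affine Mappings

For a matrix $M$ and a vector $q$, let $F_{M,q}(x)=F(x)+Mx+q$. We use two observations repeatedly.

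(A) The existence of a solution, or of a completing triple, is a $\sigma$-compact condition. So the exceptional sets of data below are analytic, and hence measurable [8]. Write $M=M_0+md^T$, so that $Mx=M_0x+m$ on $B$. By Fubini's theorem, such a set is null if and only if its section in $m$, or in $(m,q)$, is null for almost every $M_0$.

(B) Suppose $G(H)$ is a cone, $H(0)=\{0\}$, and $\langle x,h\rangle<0$ for all $x\in B$ and $h\in H(x)$. Then $GCP(H+q,K)$ has no solution when $q\in-\operatorname{int}K^*$. Indeed, $q\notin K^*$, and $\langle x,y\rangle<0$ whenever $x\neq0$ and $y\in H(x)+q$.

**Lemma 3.1.** *Let $F$ be convex and let $\mathcal E$ be a countable family of exposed faces. Almost every $M$ has the following property. For every $q$ such that $GCP(F_{M,q},K)$ has no solution, each asymptotic solution lying in the cell of a member of $\mathcal E$ can be completed.*

**Proof.** By (A), we may absorb $M_0$ into $F$ and take $M=md^T$. For $E\in\mathcal E$ let
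$$S_E=\{u-h-\lambda d:\ u\in E^\triangle,\ x\in E\cap B,\ h\in F_\infty(x),\ \lambda\ge0\}.$$
This set is convex, so its boundary is null. Let $m$ avoid all these boundaries.

An asymptotic solution in the cell of $E$ shows that $m\in S_E$, and hence $m\in\operatorname{int}S_E$. Take $z\in F(0)$. For large $t$ we have $m+(z+q)/t\in S_E$, represented by some $u,x,h,\lambda$. Put
$$\bar x=tx,\qquad\bar y=z+th+tm+q\in F_{M,q}(\bar x),\qquad\bar\lambda=t\lambda.$$
Then $\bar x\in E$ and $\bar y+\bar\lambda d=tu\in E^\triangle$. Nonsolvability gives $\bar\lambda>0$, so (1) and (3) hold. $\square$

The interior of a full cell is $\operatorname{ri}E-\operatorname{ri}E^\triangle$, and $P$ maps it into $\operatorname{ri}E$. These interiors are therefore disjoint, and there are only countably many full faces. Define
$$\sigma(K)=\sum_{E\text{ full}}\beta(E)\,\beta(E^\triangle),$$
where $\beta(C)$ is the standard Gaussian measure of the cone $C$ within its linear span. The two factors are the internal and external angles of $E$. Thus $\sigma(K)$ is the Gaussian measure of the union of the full cells. For polyhedral cones, $\sigma(K)=1$ is an angle-sum identity of McMullen [11].

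We next parametrize the asymptotic solutions of $Mx+q$. Fix $M_0$. On the open set $U=\{z:Pz\ne0\}$ let $\tau(z)=\langle d,Pz\rangle$ and
$$\Phi(z)=\frac{Pz-z-M_0Pz}{\tau(z)}-(\log\tau(z))\,d.$$
By Moreau's theorem, each $z\in U$ is uniquely of the form $e^\lambda(x-v)$ with $x\in B$, $v\in K^*\cap x^\perp$ and $\lambda\in\mathbf R$. In these terms,
$$\Phi(z)=m\iff v=M_0x+m+\lambda d.\tag{4}$$
So the asymptotic solutions for $M=M_0+md^T$ correspond to the points of $\Phi^{-1}(m)$ with $\tau\ge1$.

The map $\Phi$ is locally Lipschitz, so it takes null sets to null sets. By the area formula [5], $\Phi^{-1}(m)$ is countable for almost every $m$.

**Theorem 3.2.** *For almost every $(M,q)$ such that $GCP(Mx+q,K)$ has no solution, an asymptotic solution can be completed if and only if it lies in a full cell.*

**Proof.** Sufficiency is Lemma 3.1 with $F=0$. For necessity, fix $M_0$. The points of $U$ where $\tau=1$, or where $P$ is not differentiable, form a null set by Rademacher's theorem [5]. For almost every $m$, the set $\Phi^{-1}(m)$ is countable and misses this null set. Fix such an $m$.

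Consider an asymptotic solution outside the full cells, with corresponding point $z$. Then $\lambda^*>0$, and the face $E=K\cap v^\perp$ is not full. Let $J=P'(z)$, $a\in E$ and $b\in K^*\cap(x^*)^\perp$. For $s>0$, Moreau's theorem gives
$$P(z+sa)=Pz+sa,\qquad P(z-sb)=Pz.$$
So $Ja=a$ and $Jb=0$. Since $\|J\|\le1$, we also have $J^Ta=a$, and hence $\langle a,b\rangle=\langle a,Jb\rangle=0$. This proves $K^*\cap(x^*)^\perp=E^\triangle$.

A completing triple must therefore have $\bar x\in E$ and $u\in E^\triangle$. The subspace
$$W=\operatorname{span}E^\triangle+M\operatorname{span}E$$
is proper, and it contains $d=(v-Mx^*)/\lambda^*$. Hence $q=u-M\bar x-\bar\lambda d\in W$. Only countably many subspaces $W$ occur, so these $q$ form a null set. Now apply (A). $\square$

**Theorem 3.3.** *The following are equivalent.*

(i) *$\sigma(K)=1$.*

(ii) *For almost every $M$ and every $q$ such that $GCP(Mx+q,K)$ has no solution, every asymptotic solution can be completed.*

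(iii) *For almost every $(M,q)$, the problem has a solution or a secondary ray.*

**Proof.** Let $N$ be the complement of the union of the full cells. Since $-K^*$ is the full cell of $\{0\}$, we have $N\subset U$.

If (i) holds, then $N$ and $\Phi(N)$ are null. So for almost every $M$ all asymptotic solutions lie in full cells, and Lemma 3.1 gives (ii). Lemma 2.1 shows that (ii) implies (iii).

Suppose $\sigma(K)<1$, so that $N$ is not null. Let $M_0$ have positive definite symmetric part. Equation (4) says that
$$\langle M_0x+m,\,x'-x\rangle\ge0,\quad\forall x'\in B,$$
with $\lambda=-\langle x,M_0x+m\rangle$. This strongly monotone variational inequality has a unique solution, which is Lipschitz in $m$. So $\Phi$ is a bijection onto $\mathbf R^n$ with a locally Lipschitz inverse. Hence $\Phi(N)$ is not null.

The set $N$ is invariant under positive scaling, and $\Phi(sz)=\Phi(z)-(\log s)d$. Thus $\Phi(N)$ is invariant under translation along $d$. It follows that the set of $m\in\Phi(N)$ satisfying $\langle x,M_0x+m\rangle<0$ on $B$ is not null.

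For these $m$ and all $q\in-\operatorname{int}K^*$, there is no solution by (B), and no asymptotic solution lies in a full cell. The admissible $M_0$ form an open set. By (A) and Theorem 3.2, (iii) fails. $\square$

## 4. The Main Result for Convex Mappings

A convex mapping can vary freely from one extreme ray of $K$ to another. As a result, a family of faces whose cells have measure zero can still matter.

**Theorem 4.1.** *The following are equivalent.*

(i) *$K$ has countably many exposed faces.*

(ii) *For each convex $F$, for almost every $M$ and every $q$ such that $GCP(F_{M,q},K)$ has no solution, every asymptotic solution can be completed.*

(iii) *For each convex $F$ and almost every $(M,q)$, the problem has a solution or every asymptotic solution can be completed.*

**Proof.** Every asymptotic solution lies in the cell of $K\cap v^\perp$. So (i) implies (ii) by Lemma 3.1, and (ii) clearly implies (iii). Assume that (i) fails. We construct a mapping that violates (iii).

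*Step 1: a Cantor set of faces.* Let $j$ be the largest dimension in which $K$ has uncountably many exposed faces. For each exposed face $E$ of dimension $j$, choose $x\in B\cap\operatorname{ri}E$ and a unit vector $v\in K^*$ exposing $E$. For some $\delta>0$, uncountably many of these pairs $(x,v)$ satisfy
$$x+\{a\in\operatorname{span}E:\|a\|\le\delta\}\subset K.\tag{5}$$
Let $T$ be the set of such pairs. After deleting countably many, we may assume that $T$ has no isolated points.

Call two pairs *apart* if $\langle x,v'\rangle>0$ and $\langle x',v\rangle>0$. This is an open condition. Distinct members of $T$ are apart. For if $\langle x,v'\rangle=0$, then $E\subset E'$, and nested faces of equal dimension coincide.

We can therefore choose a binary tree of nested closed balls, centered in $T$ and with radii tending to zero, such that any two points of sibling balls are apart and sibling balls are disjoint. The limit is a Cantor set $\mathcal C$ of pairwise apart pairs $c=(x_c,v_c)$. Put $E_c=K\cap v_c^\perp$. Then
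$$x_c\in E_c\cap B,\qquad x_{c'}\notin E_c\quad(c'\ne c).\tag{6}$$

Passing to the limit in (5), we see that $E_c$ contains a $j$-dimensional ball centered at $x_c$. The faces $E_c$ are distinct by (6). So, with countably many exceptions, $E_c$ has dimension exactly $j$ and is not full. Call these $c$ *good*. For good $c$ we have $x_c\in\operatorname{ri}E_c$, and hence $K^*\cap x_c^\perp=E_c^\triangle$.

*Step 2: the mapping.* Choose a continuous surjection $\Gamma$ of $\mathcal C$ onto the cube $Q=[0,1]^{n\times n}$ of matrices [8]. Put $h_c=v_c-\Gamma(c)x_c$. Let $G(H)$ be the convex cone generated by
$$(B\times\{0\})\cup\{(x_c,h_c):c\in\mathcal C\}.$$
This generating set is compact and lies in the hyperplane $\langle d,x\rangle=1$. So $H$ is a convex mapping with $H(0)=\{0\}$.

Choose $\Lambda>0$ with $\langle x,h+Mx\rangle<\Lambda$ for all $x\in B$, $h\in H(x)$ and $M\in Q$. Define
$$F(x)=H(x)-\Lambda\langle d,x\rangle d.$$
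By (B), $GCP(F_{M,q},K)$ has no solution when $M\in Q$ and $q\in-\operatorname{int}K^*$. For $M=\Gamma(c)$, it has the asymptotic solution $(x_c,\ v_c-\Lambda d,\ \Lambda)$.

*Step 3: failure of completion.* Let $c$ be good and $M=\Gamma(c)$. By (6), the graph of $H$ over $E_c\cap B$ consists of the points $(x,sh_c)$ with $(x,s)$ in the $j$-dimensional pyramid
$$\Pi=\operatorname{conv}\big(((E_c\cap B)\times\{0\})\cup\{(x_c,1)\}\big).$$
Define an affine map from $\Pi\times E_c^\triangle$ into $\mathbf R^n/\mathbf Rd$ by
$$\Psi(x,s,u)=u-Mx-sh_c.$$
The domain has dimension at most $n-1$, because $E_c$ is not full. The point $(x_c,1,v_c)$ is on its relative boundary and is sent to $0$.

If the image of $\Psi$ has interior points, then $\Psi$ is injective on the affine hull of its domain, so $0$ is a boundary point of the image. Thus $0$ is never interior to the image. By separation there is $\ell\ne0$ with $\langle\ell,d\rangle=0$ and $\langle\ell,\Psi\rangle\ge0$.

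A completing triple would have $u\in E_c^\triangle$ and $\bar x=tx$ with $x\in E_c\cap B$ and $t>0$. Then $q/t=\Psi(x,s,u/t)$ modulo $\mathbf Rd$ for some $(x,s)\in\Pi$, so $\langle\ell,q\rangle\ge0$. Completion is therefore impossible on the open set
$$\{q\in-\operatorname{int}K^*:\langle\ell,q\rangle<0\}.$$
This set contains $-d-\varepsilon\ell$ for small $\varepsilon>0$. All but countably many $M\in Q$ come from a good $c$, so (iii) fails by Fubini's theorem. $\square$

In dimension three we can rule out all secondary rays at once.

**Theorem 4.2.** *Let $n=3$. Then $K$ has countably many exposed faces if and only if, for each convex $F$ and almost every $(M,q)$, $GCP(F_{M,q},K)$ has a solution or a secondary ray.*

**Proof.** The forward implication follows from Theorem 4.1 and Lemma 2.1. Suppose there are uncountably many exposed faces. After a linear change of $x$ and the dual change of $y$, we may take $d=e_3$ and write the points of $B$ as $(\xi,\eta,1)$.

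The planar body $B$ has countably many edges, and its extreme points form an uncountable closed set. Reflecting if necessary, we may assume that the lower boundary $\eta=\psi(\xi)$, $a\le\xi\le b$, has extreme points above a Cantor set $Y\subset(a,b)$. Let $g:\mathbf R\to[0,1]$ be continuous, nondecreasing, onto, and constant on each interval of $\mathbf R\setminus Y$.

Let $G(F)$ be the convex cone generated by the points $(x,g(\xi)e_1)$, with $x$ on the relative boundary of $B$. As before, $F$ is a convex mapping. Since $g$ is constant along each edge of the lower boundary, $F(x)=\{g(\xi)e_1\}$ on that boundary.

Fix $M_0$ with positive definite symmetric part. Fix $m_2$ so large that the second coordinate of $M_0x+m$ is positive on $B$. In any asymptotic solution, $x^*$ minimizes $\langle h,\cdot\rangle$ on $B$ and $h_2>0$, so $x^*$ is on the lower boundary. It therefore solves the variational inequality on $B$ for the strongly monotone function
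$$f(x)=g(\xi)e_1+M_0x+m.$$
That inequality has a unique solution, which does not depend on $m_3$. Call its abscissa $\xi(m_1)$.

Adding the inequalities for $m_1$ and $m_1'$ gives
$$\big(g(\xi)-g(\xi')+m_1-m_1'\big)(\xi-\xi')\le0,$$
where $\xi=\xi(m_1)$ and $\xi'=\xi(m_1')$. Since $g$ is nondecreasing, the function $m_1\mapsto g(\xi(m_1))$ is $1$-Lipschitz.

Let $Y_0\subset Y$ be the set where $\psi$ is differentiable and the boundary point is exposed. Then $Y\setminus Y_0$ is countable, so $g(Y_0)$ has measure one. Each $\xi\in Y_0$ equals $\xi(m_1)$ for some $m_1$: choose $m_1$ so that $f_1=-\psi'(\xi)f_2$ at that point. Consequently $A=\{m_1:\xi(m_1)\in Y_0\}$ is not null.

Let $m_1\in A$, let $m_3$ be sufficiently negative, and let $q\in-\operatorname{int}K^*$. By (B) there is no solution. The only asymptotic solution has $v\ne0$, and
$$K\cap v^\perp=\mathbf R_+x^*,\qquad K^*\cap(x^*)^\perp=\mathbf R_+v.$$
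A completing triple would have $\bar x=tx^*$, $\bar y=q+t(v-\lambda^*d)$ and $u\in\mathbf R_+v$. This forces $q\in\operatorname{span}\{v,d\}$, a null set. By (A), the nonsolvable data without a secondary ray have positive measure. $\square$

**Remark.** For $n\ge4$, the solution-or-ray property in Theorem 4.2 still follows from countability of the exposed faces, and it still implies $\sigma(K)=1$. We do not determine its exact position between these two conditions.

## 5. Application of The Main Results to Particular Cones

**Corollary 5.1.** *Let $K$ be the second-order cone with $n\ge3$, or the cone of positive semidefinite matrices of order $k\ge2$. For almost every $(M,q)$ such that $GCP(Mx+q,K)$ has no solution, a secondary ray exists if and only if $-M^{-1}d\in K$. The nonsolvable data without a secondary ray have positive measure.*

**Proof.** For a face other than $\{0\}$ and $K$, the sum $\dim E+\dim E^\triangle$ equals $2$ in the first case and $n-i(k-i)$, with $0<i<k$, in the second. So the only full cells are $K$ and $-K^*$, and $\sigma(K)<1$. An asymptotic solution lies in a full cell exactly when $Mx^*+\lambda^*d=0$. Almost every $M$ is invertible, so the assertions follow from Theorems 3.2 and 3.3. $\square$

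Polyhedral cones have finitely many exposed faces. If there are countably many exposed faces, the cells that are not full cover a null set, so $\sigma(K)=1$. Neither implication can be reversed.

**Corollary 5.2.** *There are cones $K_1,K_2\subset\mathbf R^3$ with the following properties.*

(i) *On $K_1$, the solution-or-ray alternative fails for some affine mapping, but holds for almost every affine perturbation of each convex mapping.*

(ii) *On $K_2$, it holds for almost every affine mapping, but fails for a set of positive measure of affine perturbations of some convex mapping.*

**Proof.** For compact $S\subset[0,1]$, let $K(S)$ be the convex cone generated by the vectors $(s,s^2,1)$, $s\in S$. Each of them spans an exposed ray.

Take $K_1=K(\{0,1,\tfrac12,\tfrac13,\dots\})$. It has a countable infinity of exposed faces, so Theorems 2.3 and 4.2 give (i).

Take $K_2=K(S)$, where $S$ is the middle-thirds Cantor set. It has uncountably many exposed faces. Its two-dimensional faces are full. So are the rays over $0$, $1$ and the endpoints of the gaps of $S$, since both a tangent and a chord support the base there. Apart from the full cells $K_2$ and $-K_2^*$, each remaining cell has the form
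$$\{\alpha(s,s^2,1)-\gamma(-2s,1,s^2):\alpha,\gamma\ge0\},\qquad s\in S.$$
These cells lie in a smooth image of the null set $S\times\mathbf R^2_+$. Hence $\sigma(K_2)=1$, and Theorems 3.3 and 4.2 give (ii). $\square$
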